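# Private Distributed Averaging Consensus Beyond Gaussian Data: Universality of the Leakage Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we ask whether the known leakage formula for private averaging consensus, which assumes Gaussian private values, also holds for values such as votes or ratings. The noise in this protocol cancels exactly, so it does not conceal the arithmetic of the data. We show that the formula is nevertheless universal. Let the private values be i.i.d., with a bounded density on an interval or with finite support in an arithmetic progression. Then the ratio of the final leakage to its Gaussian value tends to one as the noise level and the number of mutually masking users grow. The convergence is uniform over all topologies, and the noise level need not be tied to the network size. For a general finite alphabet, the worst asymptotic ratio equals the rank of the group generated by the differences of the alphabet. For maximal correlation, the Gaussian value is asymptotically correct for every bounded distribution. Finally, we show that smooth distributions follow the Gaussian formula at every iteration, whereas binary values can leak much earlier than it predicts.

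## 1 Introduction

In this paper, we study how much a curious node learns about another node's value when a network computes an exact average from masked inputs. Fereydounian, Mokhtari, Pedarsani, and Hassani [1] proposed a simple protocol for this task, called PPAC. Each node splits its value into noisy fragments and sends them to its neighbors, and ordinary consensus is then run on the sums of the received fragments. They measure leakage by mutual information and identify the substructures that allow exact recovery. When the private values and the noises are all Gaussian, they compute the leakage in closed form [1, Theorem 6.6].

The designer can choose the noise but not the data, and sensitive data are often discrete or bounded. It is not clear that the Gaussian formula says anything about them. The adversary can learn a sum of private values with infinite precision, and one real number can encode many discrete values. Moreover, a victim is hidden partly by the other users' values, which the adversary observes in a number of dimensions that grows with the network.

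Earlier work does not settle this question.

- Li et al. [2] treat general distributions on a fixed network with noise variance tending to infinity. In that limit only a sum of honest values is revealed.
- The leakage of a single sum is well understood. Dembo, Kagan, and Shepp [3] computed its maximal correlation, and Johnson [4] studied the associated operator. Elkordy et al. [5] bounded its mutual information in secure aggregation.
- At finite noise, Gupta et al. [6] bound the divergence between the views of two inputs with equal sums. Their bound is inversely proportional to the noise variance times the algebraic connectivity, so on a cycle it requires noise that grows with the network.
- Allouah et al. [7] obtain differential privacy by adding independent noise as well, which gives up exactness.
- For smooth densities, Zamir's inequality [8] controls the Fisher information of the view. It loses a distribution-dependent factor and gives nothing for discrete or uniform values.

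Our contributions are as follows.

1. We prove that the Gaussian value of the maximal correlation is asymptotically exact for every bounded distribution, with an explicit error that is uniform over networks.
2. We prove the same for mutual information, for bounded densities and for finite lattice distributions. For other finite alphabets, we find the exact worst-case factor by which the formula fails.
3. We show that the formula also describes the time course of the leakage for smooth densities, and that it need not do so for binary values.

In short, at the end of a run the data distribution matters only through its variance and one integer. At intermediate times its finer structure can matter as well.

**Notation.** We write $e_a$ for a standard basis vector, $\mathbb 1$ for the all-ones vector, and $L^+$ for a pseudoinverse. Norms of functions and random variables are $L^2$ norms unless indicated. The space of centered functions in $L^2(P)$ is $L^2_0(P)$. Logarithms are natural.

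## 2 Preliminaries

**Electrical Networks.** Consider a connected graph with conductances $c_e>0$, Laplacian $L$, and effective resistance $R$. We use the following standard facts [9, 10].

- **(E1)** $R$ is a metric, and $R_e\le 1/c_e$ across an edge $e$. Also, $0\le (e_o-e_a)^\top L^+(e_o-e_{a'})\le R(o,a)$. For $d\perp\mathbb 1$, the quantity $d^\top L^+d$ is the least energy of a flow with divergence $d$.
- **(E2)** For every vertex set $U$, we have $\sum_{e\subset U}c_eR_e\le |U|$. Indeed, $c_eR_e$ is the probability that $e$ belongs to the weighted random spanning tree.
- **(E3)** Let $D\ne0$ be a nonnegative diagonal matrix and put $\psi=(D+L)^{-1}e_o$. Then $\psi\geq0$, and $1/\psi_o=\min\{f^\top(D+L)f: f_o=1\}$. The minimizer is $\psi/\psi_o$.
- **(E4)** Minimizing $f^\top Lf$ over the values on an independent set gives the Laplacian form of a connected graph on the remaining vertices, with the same effective resistances. Its edges join vertices that were adjacent or had a common eliminated neighbor.

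**Information Theory.** Mutual information is denoted by $\mathcal I$. The maximal correlation of $X\sim P$ and $Y$ is defined by
$$\rho^2(X;Y)=\sup\{\|\mathbb E[h(X)\mid Y]\|^2: h\in L_0^2(P),\ \|h\|=1\}.$$
It is the largest fraction of the variance of any feature $h(X)$ that can be explained by $Y$.

**The PPAC Protocol [1].** Let $G$ be a connected graph on $n$ nodes. Node $k$ has neighborhood $N_k$, private value $u_k$, and a designated neighbor $m_k$. To each $\ell\in N_k\setminus\{m_k\}$ it sends a *pure noise* $\Gamma_{k\ell}$. To $m_k$ it sends $\Gamma_{km_k}=u_k-\sum_{\ell\ne m_k}\Gamma_{k\ell}$. The nodes set $v_s(0)=\sum_{k\in N_s}\Gamma_{ks}$ and iterate $\mathbf v(t+1)=W\mathbf v(t)$, where $W$ is a consensus matrix supported on $G$.

## 3 Problem Setup

The private values are i.i.d. with law $P$. We normalize $P$ to have mean zero and variance one, and assume that it is supported in an interval of length $b$. Note that $b\ge2$. The pure noises $\Gamma_{k\ell}\sim\mathcal N(0,\sigma_{k\ell}^2)$ are independent of each other and of the data. We put $\sigma=\min\sigma_{k\ell}$.

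**Adversary model.** A single honest-but-curious node $i$ knows $G$, $W$, and the designated neighbors. Its view $\mathfrak D_i(t)$ consists of $u_i$, the fragments it sends and receives, and $v_s(\tau)$ for $s\in N_i$ and $\tau\le t$. Its *full view* $\mathfrak F_i$ consists of $u_i$, those fragments, and the whole vector $\mathbf v(0)$.

**Privacy model.** Fix a victim $j\neq i$ and define
$$\pi(t)=\mathcal I(\mathfrak D_i(t);u_j),\qquad \bar\pi=\mathcal I(\mathfrak F_i;u_j).$$
Thus $\pi(t)$ is the measure $\pi_i^{(j)}(t)$ of [1]. We always have $\pi(t)\le\bar\pi$. Equality holds for $t\ge n-1$ if $W$ is observable from node $i$, which is the case for almost all symmetric weights [11]. We therefore call $\bar\pi$ the *final leakage*.

We write $\pi^{\mathrm G}(t)$ and $\bar\pi^{\mathrm G}$ for the same quantities when the private values are standard Gaussian. These are the values given by the formula of [1].

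## 4 Main Results

We first state the results informally. Let $\nu$ be the number of nodes that can be reached from $j$ by a walk of even length in $G-i$. For example, $\nu=n-1$ if $G-i$ is connected and not bipartite, while a generalized leaf [1] with head $j$ and tail $i$ gives $\nu=1$.

**Theorem 4.1 (informal).** The following hold uniformly over networks and designated neighbors.

1. For every bounded $P$, the squared maximal correlation between $u_j$ and $\mathfrak F_i$ is $1+O(\sigma^{-1/2})$ times its Gaussian value (Theorem 5.3).
2. If $P$ has a bounded density, or has finite support in an arithmetic progression, then (Theorem 5.5)
$$\bar\pi=\big(1+O(\sigma^{-1/2}+\nu^{-1/2})\big)\,\bar\pi^{\mathrm G}.$$
3. If $P$ has finite support, the worst limit of $\bar\pi/\bar\pi^{\mathrm G}$ as $\sigma,\nu\to\infty$ is the rank of the group generated by the differences of its atoms (Corollary 5.6).
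4. If $P$ has finite Fisher information and $G-i$ is connected and not bipartite, then $\pi(t)=\pi^{\mathrm G}(t)+o(\bar\pi^{\mathrm G})$ for all $t$ and $W$ (Theorem 5.7). This fails for binary values (Proposition 5.8).

Next, we describe the techniques. The full view is the data plus a Gaussian vector whose covariance is a graph Laplacian. Any random modification of the data that preserves their law and their sum can therefore be absorbed by shifting the noise. Swapping the victim's value with that of a random node, and computing a second moment, gives exactly the variational expression for the Gaussian leakage.

The error in this computation is small only when the swap stays within a small effective resistance of the victim. The Gaussian optimizer need not have this property. We prove that it can be localized at almost no cost on every network.

Mutual information involves all features of $u_j$ at once. To control them, we resample a random tuple of values given its sum. This removes every feature except those whose total can be read from the sum of the data. The step is reminiscent of the Boltzmann–Gibbs principle for particle systems [12]. The surviving features form a space whose dimension is the rank above. The same rank governs the entropy growth of discrete sums, as shown by Castellano and Sekatski [13].

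## 5 Privacy Analysis

### 5.1 Network Representation of the Full View

**Definition 5.1 (Masking Graph).** Take a vertex for each node other than $i$, and an extra vertex $k^*$ for each $k$ with $m_k=i$. A node $k\ne i$ is *located* at $\bar k=m_k$ if $m_k\ne i$, and at $\bar k=k^*$ otherwise. For each pure noise $\Gamma_{k\ell}$ with $k,\ell\neq i$, add an edge $\{\bar k,\ell\}$ of conductance $\sigma_{k\ell}^2$. The masking graph $H$ is the component containing $o=\bar j$. The nodes located in $H$ are called *sites*, and a vertex is *occupied* if some site is located there.

Let $L$ be the Laplacian of $H$. For a vector $w$ indexed by sites, put $Mw=\sum_k w_ke_{\bar k}$. The diagonal matrix $D=MM^\top$ counts the sites at each vertex. Define
$$\Sigma=D+L,\qquad g=[\Sigma^{-1}]_{oo}.$$

Every edge has an occupied endpoint. Let $\eta>0$ be an upper bound on the effective resistance between any two occupied vertices that are adjacent or share an unoccupied neighbor. One can always take $\eta=2/\sigma^2$. In dense networks, much smaller values can be valid.

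**Lemma 5.2.** There are $\nu$ sites. After a part independent of the rest and of $u_j$ is discarded, the full view is linearly equivalent to
$$Y=Mu+\xi,\qquad \xi\sim\mathcal N(0,L),\tag{1}$$
where $u$ is the vector of values at the sites and $\xi$ is independent of $u$. Moreover,
$$\bar\pi^{\mathrm G}=-\tfrac12\log(1-g),\qquad \frac1\nu\le g\le\frac1\nu+2\sqrt\eta.\tag{2}$$

### 5.2 Formal Statement of Privacy Results

For Gaussian values, the squared maximal correlation equals $g$. Our first theorem requires nothing of $P$ beyond bounded support.

**Theorem 5.3.** If $b^2\eta^{1/4}\le1$, then
$$g\le\rho^2(u_j;\mathfrak F_i)\le(1+17b^2\eta^{1/4})\,g.$$

Mutual information is sensitive to the arithmetic of the support, which we measure as follows.

**Definition 5.4.** The law $P$ is *regular* if it has finite support or a bounded density. In the first case, its *rank* $r$ is the rank of the additive group generated by the differences of its atoms. In the second case, $r=1$.

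A finite support has rank one exactly when it lies in an arithmetic progression. Let $g^\sharp$ be the value of $g$ after all noise variances are multiplied by $\eta^{-1/8}$. For $\eta\le1$, we have $1/\nu\le g^\sharp\le g$.

**Theorem 5.5.** Let $P$ be regular with rank $r$. There are $c,C>0$, depending only on $P$, such that if $\varepsilon=\eta^{1/4}+\nu^{-1/2}\le c$, then
$$(1-C\varepsilon)\,g+\frac{r-1}{\nu}\ \le\ 2\bar\pi\ \le\ (1+C\varepsilon)\,g+(1+C\eta^{1/8})(r-1)\,g^\sharp.$$
In particular, $\bar\pi=(1+O(\varepsilon))\,\bar\pi^{\mathrm G}$ when $r=1$.

**Corollary 5.6.** Let $P$ be regular, and consider any sequence of instances with $\sigma,\nu\to\infty$.

1. Every limit point of $\bar\pi/\bar\pi^{\mathrm G}$ lies in $[1,r]$, and both endpoints occur for suitable sequences.
2. For all $t$ and $W$, we have $\pi(t)=O(1/\nu+1/\sigma)$.
3. On cycles with $m_k=k+1$ and equal noise variances, $2\bar\pi=(1+o(1))\,(g+(r-1)/\nu)$, and the order in part 2 is attained by $\bar\pi$.

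Thus the Gaussian formula is universal for a finite alphabet if and only if the alphabet lies in an arithmetic progression. For example, scores $\{0,1,2\}$ obey it. Scores $\{0,1,\sqrt2\}$ can leak twice as much.

We next consider intermediate times.

**Theorem 5.7.** Suppose that $P$ has an absolutely continuous density on $\mathbb R$ with finite Fisher information. For every $\epsilon>0$, there are $\sigma_0$ and $n_0$ with the following property. If $\sigma\ge\sigma_0$, $n\ge n_0$, and $G-i$ is connected and not bipartite, then for every $W$ and every $t$,
$$|\pi(t)-\pi^{\mathrm G}(t)|\le\epsilon g.$$

**Proposition 5.8.** Let $P$ be uniform on $\{\pm1\}$. There are instances with $\sigma,n\to\infty$, with $G-i$ connected and not bipartite, and with $W$ symmetric and stochastic, such that
$$\pi^{\mathrm G}(1)=o(g),\qquad \pi(1)\ge(1/8-o(1))\,g.$$

**Remark 5.9.** By Corollary 5.6, a target leakage $\alpha+O(1/\nu)$ is achieved with $\sigma=O(1/\alpha)$, regardless of the size and topology of the network. The convergence time depends only logarithmically on the noise variances [1, Theorem 7.2]. Also, the proofs of Theorems 5.3 and 5.5 use only the model (1). They therefore apply to pairwise cancelling Gaussian masks, such as those of [6].

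## 6 Conclusion

We showed that the Gaussian analysis of PPAC gives the correct final leakage for bounded densities and finite lattice distributions, uniformly over networks. We also identified two ways in which it fails for discrete data: incommensurable alphabets increase the leakage, and exact arithmetic can make it arrive early. For rank at least two, our upper and lower bounds match when $g^\sharp=1/\nu+o(g)$, and we leave the exact asymptotics open otherwise. Unbounded values and non-Gaussian noise are not covered.

## Appendix A: Proofs

### A.1 Further Notations

Constants $C$ depend only on $P$ and may change from line to line. Put $h_1(x)=x$ and $\mathsf Bh=\mathbb E[h(u_j)\mid Y]$. For zero-sum vectors $w,w'$ indexed by sites, define
$$\langle w,w'\rangle_*=(Mw)^\top L^+Mw',\qquad Z(w)=(Mw)^\top L^+\xi,\qquad \Xi(w)=e^{Z(w)-\|w\|_*^2/2}.$$

Write $\Xi=1+Z+\Xi_2$. Under the law of $\xi$, these three parts are mutually orthogonal, even for different arguments. With $y=\langle w,w'\rangle_*$, we have
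$$\mathbb E\, Z(w)Z(w')=y,\qquad \mathbb E\,\Xi_2(w)\Xi_2(w')=e^y-1-y.\tag{3}$$
The last expression lies in $[0,y^2]$ when $|y|\le1$.

Let $K_{k\ell}=\langle e_j-e_k,e_j-e_\ell\rangle_*$. By (E1), $0\le K_{k\ell}\le R(o,\bar k)$. For a probability vector $\phi$ on the sites, set
$$\mathcal E(\phi)=\|\phi\|^2+\phi^\top K\phi=\|\phi\|^2+\|e_j-\phi\|_*^2.$$
We call $\phi$ *$\delta$-local* if $R(o,\bar k)\le\delta$ whenever $\phi_k>0$.

Finally, $\bar H$ is the graph obtained from $H$ by eliminating the unoccupied vertices as in (E4), and $\bar L$ is its Laplacian. Every edge of $\bar H$ has effective resistance at most $\eta$.

### A.2 Lemma 5.2

*Proof.* The edges contributed by node $k$ form a star on $\{\bar k\}\cup(N_k\setminus\{i\})$. Two such stars meet exactly when their nodes have a common neighbor other than $i$. Hence there are $\nu$ sites.

Let $O_i$ consist of $u_i$ and the pure noises sent or received by $i$. For $s\ne i$, put
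$$Y_s=v_s(0)-\mathbf 1_{s\in N_i}\Gamma_{is}+\sum_{k\in N_i:\,m_k=s}\Gamma_{ki}.$$
For $m_k=i$, put $Y_{k^*}=\Gamma_{ki}$. Then $\mathfrak F_i$ and $(O_i,Y)$ are linear functions of each other. Substituting the definition of the fragments gives
$$Y=\sum_{k\ne i}u_ke_{\bar k}+\sum\Gamma_{k\ell}\,(e_\ell-e_{\bar k}),$$
where the second sum is over pure noises with $k,\ell\ne i$. The variable $O_i$ and the different components involve disjoint sets of independent variables. Keeping only $H$ gives (1).

Since $\operatorname{Cov}(Y)=\Sigma$ and $\operatorname{Cov}(Y,u_j)=e_o$, the linear projection of $u_j$ on $Y$ is
$$T=\psi^\top Y,\qquad \psi=\Sigma^{-1}e_o,\qquad \|T\|^2=\mathbb E[u_jT]=g.\tag{4}$$
This gives the Gaussian formula. Taking $f=\mathbb 1$ in (E3) gives $g\ge1/\nu$.

For any probability vector $\phi$, Cauchy–Schwarz gives
$$g=\psi^\top M\phi+\psi^\top M(e_j-\phi)\le(\psi^\top\Sigma\psi)^{1/2}\mathcal E(\phi)^{1/2},$$
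so $g\le\mathcal E(\phi)$. Put $q=\min\{\nu,\lceil\eta^{-1/2}\rceil\}$. There are at least $q$ sites within $q-1$ steps of $o$ in $\bar H$. The uniform distribution on $q$ of them satisfies
$$\mathcal E(\phi)\le 1/q+(q-1)\eta\le1/\nu+2\sqrt\eta.\qquad∎$$

### A.3 Theorem 5.3

We first show that $g$ is almost attained by a local probability vector.

**Lemma A.1.** For every $\delta\ge2\eta$, there is a $\delta$-local $\phi$ with $\mathcal E(\phi)\le(1+2\sqrt\eta/\delta)^2g$.

*Proof.* Let $U$ be the set of occupied vertices $a$ with $R(o,a)\le\delta$. Let $D_U$ agree with $D$ on $U$ and vanish elsewhere. Put $\psi=(D_U+L)^{-1}e_o\ge0$ and $\phi_k=\psi_{\bar k}\mathbf 1_{\bar k\in U}$. Then $\sum_k\phi_k=\mathbb 1^\top D_U\psi=1$ and $M(e_j-\phi)=L\psi$. Consequently,
$$\mathcal E(\phi)=\psi^\top(D_U+L)\psi=\psi_o.$$

Let $f$ be the restriction of $\psi/\psi_o$ to $\bar H$, and put $m=f^\top D_Uf$. By (E3) and (E4), $1/\psi_o=m+f^\top\bar Lf$. Define the cutoff
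$$\chi_a=\Big(1-\frac{R(o,a)}{\delta-\eta}\Big)_+.$$
If $\chi$ is nonzero at an endpoint of an edge $e=\{a,a'\}$ of $\bar H$, then $e\subset U$. For such an edge,
$$|\chi_af_a-\chi_{a'}f_{a'}|\le|f_a-f_{a'}|+\frac{2R_e}{\delta}\min(f_a,f_{a'}).$$

Apply (E2) to the level sets $\{a\in U:f_a^2>s\}$ and integrate over $s$. This gives
$$\sum_{e\subset U}c_eR_e^2\min(f_a,f_{a'})^2\le\eta\sum_{a\in U}f_a^2\le\eta m.$$
Now use $\chi f$ as a test function in (E3). By the triangle inequality,
$$\frac1g\le m+\Big(\sqrt{f^\top\bar Lf}+\frac{2\sqrt\eta}{\delta}\sqrt m\Big)^2\le\Big(1+\frac{2\sqrt\eta}{\delta}\Big)^2\frac1{\psi_o}.\qquad∎$$

The next lemma absorbs a modification of the data into the noise.

**Lemma A.2.** Suppose that $(u,u')$ is independent of $\xi$, that $u'$ has the law of $u$, and that $\sum_ku'_k=\sum_ku_k$. For every integrable $F(u)$,
$$\mathbb E[F(u)\mid Y]=\mathbb E[F(u')\,\Xi(u'-u)\mid Y].$$

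*Proof.* For a zero-sum $w$, the variable $\Xi(w)$ is the density of the law of $\xi+Mw$ with respect to that of $\xi$. Hence, for bounded $f$,
$$\mathbb E[F(u')\,\Xi(u'-u)f(Mu+\xi)]=\mathbb E[F(u')f(Mu'+\xi)]=\mathbb E[F(u)f(Y)].\qquad∎$$

**Lemma A.3.** Let $\phi$ be $\delta$-local, with $b^2\delta\le1$. For $h\in L_0^2(P)$,
$$\mathsf Bh=\mathbb E\Big[\sum_k\phi_kh(u_k)+\langle h,h_1\rangle Z(e_j-\phi)+\Delta_h\,\Big|\,Y\Big].$$
The three terms inside the expectation are orthogonal, and $\|\Delta_h\|^2\le b^4\delta\,\mathcal E(\phi)\|h\|^2$. In particular,
$$\|\mathsf Bh\|^2\le\big(\|\phi\|^2+b^4\delta\,\mathcal E(\phi)\big)\|h\|^2+\langle h,h_1\rangle^2\,\phi^\top K\phi.\tag{5}$$

*Proof.* Apply Lemma A.2 to the swap of $u_j$ and $u_k$, and average over $k$ with weights $\phi_k$. We obtain
$$\mathsf Bh=\mathbb E\Big[\sum_k\phi_kh(u_k)\,\Xi\big((u_k-u_j)(e_j-e_k)\big)\,\Big|\,Y\Big].$$
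Expand $\Xi=1+Z+\Xi_2$. The constant part gives the first term.

The linear part is $\sum_{k\ne j}\phi_kh(u_k)(u_k-u_j)Z(e_j-e_k)$. Given $u_j$, the coefficients $h(u_k)(u_k-u_j)$ are independent with mean $\langle h,h_1\rangle$. Their second moments are at most $b^2\|h\|^2$. Their means give the second term. Their fluctuations contribute squared norm at most $b^2\delta\|\phi\|^2\|h\|^2$.

By (3), the part involving $\Xi_2$ has squared norm at most
$$\|h\|^2\sum_{k,\ell}\phi_k\phi_\ell\, b^4K_{k\ell}^2\le b^4\delta\,\|h\|^2\,\phi^\top K\phi.$$
Let $\Delta_h$ be the sum of this part and the fluctuations. Orthogonality follows from that of $1$, $Z$, and $\Xi_2$, together with the fact that the fluctuating coefficients are centered. ∎

*Proof of Theorem 5.3.* The lower bound follows from (4). Put $\beta=b^2\eta^{1/4}\le1$ and $\delta=\eta^{1/4}/b^2$. Since $b\geq 2$, we have $\delta\ge2\eta$ and $b^2\delta\le1$. Lemma A.1 and (5) give
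$$\rho^2\le(1+\beta)(1+2\beta)^2g\le(1+17\beta)g.\qquad∎$$

### A.4 Theorem 5.5

Let $X_1,X_2,\ldots$ be i.i.d. with law $P$, and put $S_\kappa=X_1+\dots+X_\kappa$. Following [4], define on $L_0^2(P)$ the operator
$$\mathsf Q_\kappa h(x)=\kappa\,\mathbb E\big[\mathbb E[h(X_1)\mid S_\kappa]\,\big|\,X_1=x\big].$$
It is self-adjoint and satisfies
$$\langle h,\mathsf Q_\kappa h\rangle=\frac1\kappa\Big\|\mathbb E\Big[\sum_{l\le\kappa}h(X_l)\,\Big|\,S_\kappa\Big]\Big\|^2\le\|h\|^2.$$
Its fixed space $\mathcal V_\kappa$ consists of those $h$ for which $\sum_{l\le\kappa}h(X_l)$ is a function of $S_\kappa$. Put $\mathcal V=\bigcap_\kappa\mathcal V_\kappa$. Note that $h_1\in\mathcal V$.

**Lemma A.4.** Let $P$ be regular.

1. For $\kappa\ge2$, the law of $(X_1,S_\kappa)$ has a square-integrable density $\lambda_\kappa(x,s)$ with respect to the product of its marginals. The operator $\mathsf Q_\kappa$ has finite trace.
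2. If $P$ has a bounded density and $h\perp h_1$, then $\langle h,\mathsf Q_\kappa h\rangle\to0$ as $\kappa\to\infty$.
3. The space $\mathcal V$ has dimension $r$ and consists of bounded functions. It equals $\mathcal V_\kappa$ for some $\kappa\geq2$.

*Proof.* (1) The case of finite support is immediate. Otherwise, let $p$ be the density of $P$ and $p_\kappa$ that of $S_\kappa$. Then
$$\|\lambda_\kappa\|^2=\iint\frac{p(x)\,p_{\kappa-1}(s-x)^2}{p_\kappa(s)}\,dx\,ds\le\kappa b\|p\|_\infty.$$
In both cases, $\operatorname{tr}\mathsf Q_\kappa=\kappa(\|\lambda_\kappa\|^2-1)$.

(2) Let $\|h\|=1$, and write $F_\kappa(S_\kappa)=\mathbb E[\sum_lh(X_l)\mid S_\kappa]$. Then $F_\kappa p_\kappa=\kappa\,(hp)*p_{\kappa-1}$. The function $hp$ is square integrable and has bounded support and two vanishing moments. Its Fourier transform is therefore $O(\omega^2)$.

We have $|\hat p(\omega)|\le e^{-\omega^2/4}$ near zero, and $|\hat p|$ is bounded away from one elsewhere. Plancherel's theorem gives $\int(F_\kappa p_\kappa)^2=O(\kappa^{-1/2})$. Split according to whether $|S_\kappa|\le a\sqrt\kappa$. By Cauchy–Schwarz and Chebyshev,
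$$\mathbb E|F_\kappa(S_\kappa)|\le O(\sqrt a)+\sqrt\kappa/a.$$
Since $a$ is arbitrary, $F_\kappa(S_\kappa)/\sqrt\kappa\to0$ in $L^1$. The variables $(\sum_lh(X_l))^2/\kappa$ are uniformly integrable, since they converge in law with their means. By Jensen's inequality, so are $F_\kappa(S_\kappa)^2/\kappa$. Hence the convergence also holds in $L^2$.

(3) For densities, part 2 gives $\mathcal V=\operatorname{span}(h_1)$. For finite support, fix an atom $x_0$. Then $h\in\mathcal V$ exactly when the map $x-x_0\mapsto h(x)-h(x_0)$ respects all integer linear relations. Equivalently, it extends to a homomorphism from the group of differences to $\mathbb R$. These homomorphisms form a space of dimension $r$.

Finally, fixing a typical value of $X_{\kappa+1}$ shows that $\mathcal V_{\kappa+1}\subset\mathcal V_\kappa$. These spaces are finite-dimensional by part 1, so they stabilize. ∎

For the rest of this subsection, fix $\kappa$ as in part 3 and write $\mathsf Q=\mathsf Q_\kappa$. Complete $h_1$ to an orthonormal basis $h_1,\ldots,h_r$ of $\mathcal V$. Let $(h_m)_{m>r}$ be an orthonormal eigenbasis of $\mathsf Q$ on $\mathcal V^\perp$, with eigenvalues $q_m$. Compactness gives $\sup_{m>r}q_m<1$.

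Put $\delta=\eta^{1/4}$, and take $\phi$ from Lemma A.1. For small $\varepsilon$, we have
$$b^2\kappa^2\delta\le1,\qquad \mathcal E(\phi)\le4g,\qquad g\le2\varepsilon^2.$$

**Lemma A.5.** For sufficiently small $\varepsilon$, we have $\sum_{m>r}\|\mathsf Bh_m\|^2\le C(\delta+g)g$.

*Proof.* Draw sites $\boldsymbol\ell=(\ell_1,\ldots,\ell_\kappa)$ independently from $\phi$, conditioned to be distinct and different from $j$. Since $\max_k\phi_k\le2\sqrt g$, the conditioning event has probability at least $1/2$. The common marginal $\bar\phi$ of the $\ell_l$ therefore satisfies $\bar\phi\le2\phi$. As $K$ is entrywise nonnegative, $\mathcal E(\bar\phi)\le Cg$. Two independent tuples intersect with probability at most $Cg$, and they share at least two sites with probability at most $Cg^2$.

Put $\mathsf Fh=\mathbb E[\sum_k\bar\phi_kh(u_k)\mid Y]$. For $m>r$, Lemma A.3 gives
$$\|(\mathsf B-\mathsf F)h_m\|^2\le C\delta g.\tag{6}$$
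We will prove that
$$\sum_{m>r}\|(\mathsf B-\mathsf F\mathsf Q)h_m\|^2\le C(\delta+g)g.\tag{7}$$
The lemma then follows from $\sum_m q_m^2<\infty$ and the identity
$$(1-q_m)\mathsf Bh_m=(\mathsf B-\mathsf F\mathsf Q)h_m-q_m(\mathsf B-\mathsf F)h_m.$$

Let $s_{\boldsymbol\ell}=\sum_lu_{\ell_l}$. Draw $(y_1,\ldots,y_\kappa)$ from the conditional law of $(X_1,\ldots,X_\kappa)$ given $S_\kappa=s_{\boldsymbol\ell}$, and let $\mathbb E'$ denote expectation over this draw. Define
$$u'_j=y_1,\qquad u'_{\ell_1}=u_j,\qquad u'_{\ell_l}=y_l\quad(l\ge2),$$
and leave the other values unchanged. This preserves the law and the sum of the data. Moreover,
$$w=u'-u=\sum_lw_l(e_{\ell_l}-e_j),\qquad |w_l|\le b,\qquad \sum_lw_l=u_j-y_1.$$

By Lemma A.2, $\mathsf Bh$ is the conditional expectation of $\mathbb E_{\boldsymbol\ell}\mathbb E'[h(y_1)\Xi(w)]$ given $Y$. Given $u$ and $\boldsymbol\ell$, the variable $y_1$ has density $\lambda_\kappa(\cdot,s_{\boldsymbol\ell})$ with respect to $P$. We treat the three parts of $\Xi$ separately, for $h=h_m$ with $m>r$.

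*Constant part.* Put $A_h(\boldsymbol\ell)=\mathbb E'h(y_1)$. Bessel's inequality gives $\sum_m\|A_{h_m}(\boldsymbol\ell)\|^2\le\|\lambda_\kappa\|^2$. The projection of $A_h(\boldsymbol\ell)$ on sums of functions of single values is $\kappa^{-1}\sum_l\mathsf Qh(u_{\ell_l})$. Its average over $\boldsymbol\ell$ is $\sum_k\bar\phi_k\mathsf Qh(u_k)$, which produces $\mathsf F\mathsf Qh$.

The remainder has conditional mean zero given any single value. Remainders for two tuples are therefore orthogonal unless the tuples share at least two sites. Their total contribution to (7) is at most $Cg^2$.

*Linear part.* This part is the average over $\boldsymbol\ell$ of $\sum_l a_{h,l}\,Z(e_{\ell_l}-e_j)$, where $a_{h,l}=\mathbb E'[h(y_1)w_l]$. Bessel's inequality gives $\sum_m\|a_{h_m,l}\|^2\le b^2\|\lambda_\kappa\|^2$.

The value $u_j$ enters only through $w_1=u_j-u_{\ell_1}$, and $h$ is centered. Hence $\mathbb E[a_{h,l}\mid u_j,\boldsymbol\ell]$ is a constant $\alpha_{h,l}$. These constants satisfy
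$$\sum_l\alpha_{h,l}=\mathbb E[h(y_1)(u_j-y_1)]=-\langle h,h_1\rangle=0.$$
Since each $\ell_l$ has law $\bar\phi$, the means cancel when we average over $\boldsymbol\ell$.

The centered coefficients of disjoint tuples are uncorrelated, as they are independent and centered given $u_j$. Also, $\mathbb E\,Z(e_{\ell_l}-e_j)^2\le\delta$. The total contribution is therefore at most $C\delta g$.

*Remaining part.* This part equals $\int h(x)V(x)P(dx)$, where
$$V(x)=\mathbb E_{\boldsymbol\ell}\big[\lambda_\kappa(x,s_{\boldsymbol\ell})\,\mathbb E'[\Xi_2(w)\mid y_1=x]\big].$$
By Bessel's inequality, its contribution is at most $\int\mathbb E V(x)^2P(dx)$. Consider two moves $w,w'$ with tuples $\boldsymbol\ell,\boldsymbol\ell'$. They satisfy
$$|\langle w,w'\rangle_*|\le b^2\sum_{l,l'}K_{\ell_l\ell'_{l'}}\le b^2\kappa^2\delta\le1.$$
By (3), the expectation of $\Xi_2(w)\Xi_2(w')$ over $\xi$ is at most $C\delta\sum_{l,l'}K_{\ell_l\ell'_{l'}}$. For fixed tuples, Cauchy–Schwarz gives
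$$\int\mathbb E[\lambda_\kappa(x,s_{\boldsymbol\ell})\lambda_\kappa(x,s_{\boldsymbol\ell'})]P(dx)\le\|\lambda_\kappa\|^2.$$
Averaging over the tuples bounds the contribution by $C\delta\,\bar\phi^\top K\bar\phi\le C\delta g$. This proves (7). ∎

**Lemma A.6.** Suppose that a joint law has density $1+z$ with respect to the product of its marginals, and that $z=z_0+z_1$. Then its mutual information satisfies
$$\big|\mathcal I-\tfrac12\|z\|^2\big|\le C\big(\|z_0\|_4^3+\|z_1\|^2\big),$$
where the norms are taken under the product law.

*Proof.* We have $\mathcal I=\mathbb E[(1+z)\log(1+z)-z]$. For $z\ge-1$, the integrand differs from $z^2/2$ by at most $C\min(|z|^3,z^2)$. This minimum is at most $8|z_0|^3$ if $|z_0|\ge|z_1|$, and at most $4z_1^2$ otherwise. ∎

*Proof of Theorem 5.5.* By Lemma A.5, the series
$$z(x,Y)=\sum_{m\ge1}h_m(x)\,\mathsf Bh_m\tag{8}$$
converges in $L^2$ of the product law. Testing against products of bounded functions shows that $1+z$ is the density of $(u_j,Y)$. Put
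$$z_0=\sum_{m\le r}h_m(x)\,\mathbb E\Big[\sum_k\phi_kh_m(u_k)+\mathbf 1_{m=1}Z(e_j-\phi)\,\Big|\,Y\Big].$$
Each expression inside the brackets is a weighted sum of independent centered variables that are bounded or Gaussian. Its fourth moment is at most $C\mathcal E(\phi)^2$, so $\|z_0\|_4\le C\sqrt g$. Lemmas A.3 and A.5 give $\|z-z_0\|^2\le C(\delta+g)g$. By Lemma A.6,
$$2\bar\pi=\sum_{m\le r}\|\mathsf Bh_m\|^2+O(\varepsilon g).$$

By (4) and Theorem 5.3, we have $g\le\|\mathsf Bh_1\|^2\le(1+C\varepsilon)g$. For $2\le m\le r$, the sum $\sum_kh_m(u_k)$ is a function of $\sum_ku_k=\mathbb 1^\top Y$. It has variance $\nu$ and covariance one with $h_m(u_j)$. Hence $\|\mathsf Bh_m\|^2\ge1/\nu$.

For the upper bound on these terms, multiply all conductances by $\alpha=\eta^{-1/8}$ and apply Lemma A.1 with radius $\delta/\alpha$. In terms of the original network, this gives a $\delta$-local $\phi'$ with
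$$\|\phi'\|^2+\alpha^{-1}\phi'^\top K\phi'\le(1+2\eta^{3/16})^2g^\sharp.$$
Since $h_m\perp h_1$, inequality (5) yields
$$\|\mathsf Bh_m\|^2\le(1+b^4\delta\alpha)(1+2\eta^{3/16})^2g^\sharp\le(1+C\eta^{1/8})g^\sharp.$$
Summing over $m\le r$ proves the theorem. ∎

### A.5 Corollary 5.6

*Proof.* Take $\eta=2/\sigma^2$. The bounds in parts 1 and 2 follow from Theorem 5.5, (2), and $\pi(t)\le\bar\pi$.

For the cycles in part 3, $H$ is a path with conductances $\sigma^2$ and at most one site per vertex. Use the test function $(1-\operatorname{dist}(o,\cdot)/\sigma)_+$ in (E3). It gives $g\ge1/(4\sigma+3)$, so $g=\Theta(1/\nu+1/\sigma)$. Applying (2) to the amplified network gives $g^\sharp\le1/\nu+o(1/\sigma)=1/\nu+o(g)$. The two bounds of Theorem 5.5 now agree asymptotically.

On these cycles, the ratio $\bar\pi/\bar\pi^{\mathrm G}$ tends to $1$ when $\nu/\sigma\to\infty$. It tends to $r$ when $\sigma/\nu\to\infty$. ∎

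### A.6 Theorem 5.7

Under the assumptions of the theorem, $P$ has a bounded density $p$. Also, $\nu=n-1$ and $H$ contains every vertex of Definition 5.1. We take $\eta=2/\sigma^2$. All limits below are as $\sigma,n\to\infty$, uniformly over instances. For a vector $\theta$ on the vertices of $H$, abbreviate $\theta_{\bar k}$ to $\theta_k$ when $k$ is a site.

**Lemma A.7.** Fix $h\in L_0^2(P)$ with $h\perp h_1$. Uniformly in $\theta$,
$$\Big\|\mathbb E\Big[\sum_k\theta_kh(u_k)\,\Big|\,Y\Big]\Big\|^2=o(1)\,\theta^\top\Sigma\theta.$$

*Proof.* Fix $\epsilon>0$. By Lemma A.4, choose $\kappa\geq2$ with $\langle h,\mathsf Q_\kappa h\rangle\le\epsilon$. Let $X=(X_1,\ldots,X_\kappa)$, and let $\zeta\sim\mathcal N(0,s(I-\mathbb 1\mathbb 1^\top/\kappa))$ be independent of $X$.

Apply Lemma A.2 to the observation $X+\zeta$, resampling $X$ given its sum. Here $\|w\|_*^2\le\kappa b^2/s$, so $\mathbb E(\Xi-1)^2\le e^{\kappa b^2/s}-1$ for every move. We can therefore fix $s$ so large that
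$$\Big\|\mathbb E\Big[\sum_lh(X_l)\,\Big|\,X+\zeta\Big]\Big\|^2\le4\epsilon\kappa.\tag{9}$$

We next group the sites. Root a spanning tree of $H$ and proceed from the leaves upward. At each vertex, pool its own sites with those passed up by its children. Form as many groups of size $\kappa$ as possible, taking first the sites that have traveled farthest. Pass the rest to the parent. Every edge carries fewer than $\kappa$ sites, and fewer than $\kappa$ sites remain ungrouped at the root.

Each site travels at most $2\kappa$ edges. Indeed, every occupied vertex that it passes through adds a site that has traveled less. These added sites stay ungrouped as long as it does. At least every second vertex on its route is occupied, which gives the bound.

Let $\bar\theta_\tau$ be the mean of $\theta_k$ over a group $\tau$. Compare each $\theta_k$ with the value at the vertex where its group was formed, and use Cauchy–Schwarz along its route. This gives
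$$\sum_\tau\sum_{k\in\tau}(\theta_k-\bar\theta_\tau)^2\le\frac{2\kappa^2}{\sigma^2}\,\theta^\top L\theta.\tag{10}$$

Let $\zeta_\tau$ be independent copies of $\zeta$, indexed by the sites of each group. If $\sigma^2\ge2\kappa^2s$, then (10) shows that the covariance of $\sum_\tau M\zeta_\tau$ is dominated by $L$. We may thus realize $\xi=\sum_\tau M\zeta_\tau+\xi'$ with an independent Gaussian $\xi'$.

Now $Y$ is a function of the vectors $u_\tau+\zeta_\tau$, the ungrouped values, and $\xi'$. These are independent. Conditioning on all of them and using (9), we get
$$\Big\|\mathbb E\Big[\sum_\tau\bar\theta_\tau\sum_{k\in\tau}h(u_k)\,\Big|\,Y\Big]\Big\|^2\le4\epsilon\kappa\sum_\tau\bar\theta_\tau^2\le4\epsilon\,\theta^\top\Sigma\theta.$$

For an ungrouped site, apply (2) at that site to obtain
$$\theta_k^2\le[\Sigma^{-1}]_{\bar k\bar k}\,\theta^\top\Sigma\theta\le(1/\nu+2\sqrt\eta)\,\theta^\top\Sigma\theta.$$
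Together with (10), this shows that the grouped sum differs from $\sum_k\theta_kh(u_k)$ by a variable of variance $o(1)\,\theta^\top\Sigma\theta$. Since $\epsilon$ was arbitrary, the lemma follows. ∎

*Proof of Theorem 5.7.* The view $\mathfrak D_i(t)$ contains $O_i$ and is a linear function of $(O_i,Y)$. It is therefore equivalent to $(O_i,AY)$ for a matrix $A$ that does not depend on $P$. Thus $\pi(t)=\mathcal I(AY;u_j)$.

By (4) and Theorem 5.3, we have $\|\mathsf Bh_1-T\|^2=\|\mathsf Bh_1\|^2-g=o(g)$. Since $r=1$, Lemma A.5 shows that the function in (8) satisfies
$$\|z-xT\|^2=o(g).\tag{11}$$

Let $T'$ be the linear projection of $T$ on $AY$, and put $g_t=\|T'\|^2\le g$. Then $T'$ is also the linear projection of $u_j$ on $AY$. Hence $\pi^{\mathrm G}(t)=-\frac12\log(1-g_t)$. Write $T-T'=\theta^\top Y$, so that $A\Sigma\theta=0$ and $\theta^\top\Sigma\theta\le g$.

The function $h(x)=x+p'(x)/p(x)$ belongs to $L_0^2(P)$ and is orthogonal to $h_1$. For a smooth compactly supported $f$, integrate by parts in each $u_k$ and in $\xi$. This gives
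$$\mathbb E\Big[\Big(\theta^\top Y-\sum_k\theta_kh(u_k)\Big)f(AY)\Big]=\mathbb E\big[(A\Sigma\theta)^\top\nabla f(AY)\big]=0.$$
By Lemma A.7, it follows that $\|\mathbb E[T-T'\mid AY]\|^2=o(g)$.

The density of $(u_j,AY)$ is obtained by conditioning $1+z(x,Y)$ on $AY$. By (11), it equals $1+xT'+z_1$ with $\|z_1\|^2=o(g)$. Since $T'$ is a linear combination of the bounded data and Gaussian noise, $\|T'\|_4\le C\sqrt g$. Lemma A.6 gives
$$\pi(t)=g_t/2+o(g)=\pi^{\mathrm G}(t)+o(g).\qquad∎$$

### A.7 Proposition 5.8

*Proof.* Take a cycle on $n-2$ nodes, a hub $s$ adjacent to all of them, and the adversary $i$ adjacent only to $s$. Each cycle node designates its successor. Let $j$ be on the cycle, let $a=m_j$, and let $m_s$ be a cycle node other than $a$. Give all pure noises variance $\sigma^2$.

Define a symmetric stochastic $W$ with weight $(1+\gamma)/(3n)$ on $\{s,a\}$ and weight $1/(3n)$ on every other edge, where $0<\gamma<1$. Put $S=\sum_{k\ne i}u_k$. The update of $v_s$, together with conservation of the total, shows that $\mathfrak D_i(1)$ is equivalent to
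$$\big(u_i,\ \Gamma_{si},\ v_s(0)-u_i,\ S+\gamma v_a(0)\big).$$
The second and third entries involve only pure noise. Also, $v_a(0)$ is $u_j$ plus independent Gaussian noise of variance $4\sigma^2$.

Fix $n$ and $\sigma$, and let $\gamma\to0$. For Gaussian data, the joint covariance converges to a nonsingular matrix in which only $S$ is correlated with $u_j$. Hence
$$\pi^{\mathrm G}(1)\to\tfrac12\log\frac{n-1}{n-2}.$$

For binary data, $S$ is an integer. Rounding the last entry recovers $S$, and therefore $v_a(0)$, with probability tending to one. Lower semicontinuity of mutual information gives
$$\liminf_{\gamma\to0}\pi(1)\ge\mathcal I(v_a(0);u_j).$$
As $\sigma\to\infty$, the right-hand side is $(1+o(1))/(8\sigma^2)$ by the low-SNR expansion of the Gaussian channel [14].

It remains to compare these values with $g$. Take $\phi$ uniform on the cycle nodes, and route the flow from $o$ to their locations through $s$. By (E1),
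$$g\le\mathcal E(\phi)\le\frac1{n-2}+\frac1{\sigma^2}.$$
Projecting $u_j$ on $v_a(0)$ gives $g\ge1/(1+4\sigma^2)$. Let $\sigma\to\infty$ and $n/\sigma^2\to\infty$, and choose $\gamma$ small enough in each instance. Then $\pi^{\mathrm G}(1)=o(g)$ and $\pi(1)\ge(1/8-o(1))g$. ∎
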